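\documentclass[11pt]{amsart}
\usepackage[hmargin=1.0in,height=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\title{Optimal Subscription to Costly Information over Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies an investor with power utility and relative risk aversion $1+a>1$ who sees stock prices for free and may subscribe to the hidden drift, cancel and resubscribe at any time. Positive connection and running fees are paid from wealth, which must stay nonnegative. We find the optimal long-run growth rate of the certainty equivalent for an Ornstein--Uhlenbeck drift that is imperfectly correlated with the stock, and for bounded uniformly mixing drifts that are independent of the price noise. With zero interest and constant fees, it is the smaller of the rate under free information and $H_0/a$, where $H_0$ is the relative entropy rate of a driftless price with respect to the actual one. It depends neither on the fees nor on the initial wealth. In the Ornstein--Uhlenbeck model there is therefore a critical risk aversion, above which arbitrarily small fees cause a fixed loss of growth. For that model with constant fees, we also find the rate in closed form when wealth is proportional to the horizon. The formula for fixed wealth extends to exponentially growing fees and to consumption under a linear habit with constant coefficients.
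\end{abstract}

\maketitle

\section{Introduction}

We consider an investor who can buy access to the drift of a stock and who otherwise has to filter it from prices. The starting point is the model of Yang and Yu \cite{YY}. Their investor pays for full information at a constant rate out of her wealth, stops paying once and for all, and only then trades and consumes. They assume that her initial wealth covers the fee over the whole horizon, and they characterize the value as a viscosity solution. The question behind their model is when information is worth its price. We study this question for an investor who trades at all times, may resubscribe as often as she likes, and may have to earn the fees in the market. Her wealth then determines what she can know, and what she knows determines her wealth.

Exact results on costly drift information have been obtained in settings where this feedback is absent. Brendle \cite{Br} compares full and partial information in the model of Kim and Omberg \cite{KO}. Huang and Liu \cite{HL} choose the frequency and accuracy of news at the initial time, and Sonntag \cite{So} computes the power utility of a prescribed access schedule. Jaimungal and Shi \cite{JS} and Liang, Wang and Xia \cite{LWX} find deterministic optimal policies in Gaussian models with exponential utility. Wealth effects on the demand for information are studied in a static model by Peress \cite{Pe}. The dynamic problem with power utility and repeated fixed fees is posed by Knochenhauer, Merkel and Zhang \cite{KMZ}, who characterize its value by quasi-variational inequalities. We are not aware of an explicit solution of a problem of this kind.

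On the other hand, portfolio problems often become explicit in the long run. We refer to \cite{BP,GR} for full information, to \cite{NP} for partial information and to \cite{HNS} for the link with large deviations. One might expect a constant fee to be irrelevant in this limit, because fees accumulate linearly while wealth grows exponentially. It is known from \cite{GMX}, however, that states of low wealth can matter at every horizon.

We show that the fee is not irrelevant in general and compute its effect. Let the relative risk aversion be $1+a>1$, let the interest rate be zero, and let the fees be positive and constant. For the two classes of drifts in Assumption \ref{ass}, the optimal growth rate of the certainty equivalent is
\[
\min\Big\{\text{rate under free information},\ \frac{H_0}{a}\Big\},
\]
where $H_0$ is an entropy rate determined by the law of the price alone. If the first term is the smaller one, small fees have a small effect uniformly in the horizon. If the second is smaller, every positive fee causes the same loss of growth. A single initial subscription, as in \cite{YY}, gives only the rate of an investor who never buys information. We also solve the problem when fees grow exponentially, and we transfer the result to consumption with habit formation. For the Ornstein--Uhlenbeck drift with constant fees, we determine how much wealth per unit of horizon removes the loss. In that model, when there is a loss and $H_0>0$, we also find the second-order term, which has order $\sqrt{T\log T}$.

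The mechanism is as follows. With probability about $e^{-H_0T}$, prices look like a martingale up to time $T$. An investor who sees only prices then makes no money, and so she cannot pay for the information that would have helped her. To turn this into a bound for all strategies, we add auxiliary portfolios with other risk aversions to a given strategy and apply H\"older's inequality. This is a version of the usual tilting argument for large deviation lower bounds \cite{DZ}. The matching strategy keeps a small fund for each future period, invests it on prices alone, and subscribes in that period exactly when the fund covers the fee.

The paper proceeds as follows. Section \ref{s2} describes the market and states the main results. Section \ref{s3} gives estimates for the interior problem, in which the information is given. Section \ref{s4} solves the exterior problem of choosing the information. The estimates are verified in Appendices \ref{appA} and \ref{appB}.

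\section{Mathematical Model and Main Results}\label{s2}

\subsection{Market model}

The bond is the num\'eraire, and the stock satisfies $dS_t=\mu_tS_tdt+\sigma_SS_tdW_t$ with a constant $\sigma_S>0$. We put $\theta_t:=\mu_t/\sigma_S$. Observing $S$ is the same as observing
\[
R_t:=\int_0^t\theta_udu+W_t .
\]
The full information filtration is $\FF=(\F_t)_{t\ge0}$. All filtrations are augmented in the usual way.

\begin{Assumption}\label{ass}
Throughout the paper, one of the following holds.
\begin{itemize}
\item[(G)] $d\theta_t=-\lambda(\theta_t-\bar\theta)dt+s\,dB_t$, where $\theta_0,\bar\theta\in\mathbb R$ and $\lambda,s>0$. The Brownian motions $W$ and $B$ generate $\FF$ and have correlation $\rho\in(-1,1)$.
\item[(M)] The process $\theta$ is c\`adl\`ag, independent of $W$ and bounded by a constant $\Theta$, and $(\theta,W)$ generates $\FF$. There are a law $\Pi$ on paths and a constant $C_0$ such that, for all integers $j\ge0$,
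\[
C_0^{-1}\Pi\le\operatorname{Law}\big((\theta_{j+1+t})_{t\ge0}\,\big|\,\F_j\big)\le C_0\Pi .
\]
\end{itemize}
\end{Assumption}

Model (G) is the market of \cite{YY}. Model (M) contains every drift driven by an irreducible finite Markov chain independent of $W$, but it does not require the Markov property.

For an $\FF$-stopping time $\tau$, let $\FF^\tau=(\F^\tau_t)_{t\ge0}$ be generated by $\F_{t\wedge\tau}$ and $(R_u)_{u\le t}$. It describes full information up to $\tau$ and price observations afterwards.

\begin{definition}
A \emph{schedule} is a sequence of $[0,\infty]$-valued $\FF$-stopping times $0=\tau_0\le\sigma_1\le\tau_1\le\sigma_2\le\cdots$ that tends to infinity, such that each $\sigma_{k+1}$ is an $\FF^{\tau_k}$-stopping time. An $\FF$-predictable process is \emph{observable} if its restriction to each $(\tau_k,\sigma_{k+1}]$ is $\FF^{\tau_k}$-predictable. A \emph{portfolio} for the schedule is a nonnegative process $Y=Y_0+\int\pi\,dR$, where $\pi$ is observable and locally square integrable in time.
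\end{definition}

The investor connects at $\sigma_k$, learns $\F_{\sigma_k}$, and is subscribed on $[\sigma_k,\tau_k]$. The case $\tau_k=\sigma_k$ is a single report. If $\pi$ is predictable for a filtration $\mathbb G$, we call $Y$ a $\mathbb G$-portfolio.

We fix a connection fee $K>0$, a running fee $\kappa>0$ and a rate $g\ge0$ at which fees grow relative to the bond. The cumulative fees are
\[
F_t:=K\sum_{k\ge1}e^{g\sigma_k}\mathbf 1_{\{\sigma_k\le t\}}+\kappa\sum_{k\ge1}\int_{\sigma_k\wedge t}^{\tau_k\wedge t}e^{gu}du .
\]
The cost in \cite{YY} has $g=0$. A connection fee is needed once resubscription is allowed, since otherwise reports on an arbitrarily fine grid would be free.

\subsection{Problem formulation}

The utility is $x^p/p$ with $p=-a<0$. A strategy with initial wealth $x>0$ consists of a schedule and a portfolio $Y$ with $Y_0=x$, such that the wealth $X:=Y-F$ is nonnegative on $[0,T]$. We define
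\[
v(T,x):=\inf\E\big[X_T^{-a}\big],
\]
where the infimum is over all strategies and $0^{-a}=\infty$. The certainty equivalent is $v(T,x)^{-1/a}$. We take $T$ to be an integer. Since $v$ is nonincreasing in $T$, this does not affect growth rates. We write $v_{\rm two}(T,x)$ for the value over \emph{two-stage} schedules, which have $\sigma_1=0$ and $\sigma_2=\infty$, with the connection fee waived. We write $v_1(T)$ for the value with free full information and unit wealth.

For $n>0$, let $\Lambda_0(n)$ and $\Lambda_1(n)$ be the limits of $-\frac1T\log\inf\E[Y_T^{-n}]$, where $Y_0=1$ and $Y$ ranges over $\FF^0$-portfolios and over $\FF$-portfolios, respectively. Section \ref{s3} shows that these limits exist and that $\Lambda_0$ is concave, nondecreasing and bounded. We set
\[
H_0:=\lim_{n\to\infty}\Lambda_0(n),\qquad
\Gamma:=\sup_{n\ge a}\big\{\Lambda_0(n)-(n-a)g\big\},\qquad
\Lambda:=\min\{\Lambda_1(a),\Gamma\}.
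\]
In model (G), put $q:=n/(n+1)$, $\xi_q:=\sqrt{\lambda^2+q(2\lambda\rho s+s^2)}$ and $\xi:=\xi_1$. Then
\begin{equation}\label{rates}
\Lambda_1(n)=\frac{q\lambda^2\bar\theta^2}{2\xi_q^2}+\frac{qs^2}{2(\xi_q+\lambda+q\rho s)},\qquad
\Lambda_0(n)=\frac{q\lambda^2\bar\theta^2}{2\xi_q^2}+\frac{q(\xi-\lambda)^2}{2(\xi_q+\lambda+q(\xi-\lambda))}.
\end{equation}
The function $\Lambda_1$ increases strictly from $0$ to a limit $H_1$, and
\[
H_0=\frac{\lambda^2\bar\theta^2}{2\xi^2}+\frac{(\xi-\lambda)^2}{4\xi}\ <\ H_1=\frac{\lambda^2\bar\theta^2}{2\xi^2}+\frac{s^2}{2(\xi+\lambda+\rho s)} .
\]

We can now state the main result. It is proved in Section \ref{s4}, as are the three theorems that follow it.

\begin{theorem}\label{main}
In models (G) and (M), for all $a,x,K,\kappa>0$ and $g\ge0$,
\[
\lim_{T\to\infty}-\frac1T\log v(T,x)=\Lambda,\qquad
\lim_{T\to\infty}-\frac1T\log v_{\rm two}(T,x)=\Lambda_0(a).
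\]
In particular, $\Lambda=\min\{\Lambda_1(a),H_0\}$ when $g=0$.
\end{theorem}

\begin{remark}
In model (G) with $g=0$, there is a unique $a^*\in[0,\infty)$ such that fees lower the growth rate exactly when $a>a^*$. For example, let $\bar\theta=\rho=0$ and $s=\lambda$. The critical risk aversion is then $1+a^*=8/7$. At risk aversion $2$, the growth rate is about $0.112\lambda$ with free information, $0.030\lambda$ with any positive fees, and $0.018\lambda$ with two-stage schedules. In both models, if $g$ is at least the right derivative of $\Lambda_0$ at $a$, then $\Lambda=\Lambda_0(a)$ and information adds nothing to the growth rate.
\end{remark}

The next result describes the two sides of the transition more precisely.

\begin{theorem}\label{sharp}
(i) In models (G) and (M), suppose that $\Lambda_1(a)<\Gamma$. Then $\sup_T x^av(T,x)/v_1(T)$ is finite, and it tends to $1$ as $(K+\kappa)/x\to0$.

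(ii) In model (G), suppose that $g=0$ and $0<H_0<\Lambda_1(a)$. Then, for all $x,K,\kappa>0$,
\[
\log v(T,x)=-H_0T+(1+o(1))\sqrt{VT\log T},\qquad
V:=\frac{\lambda^4\bar\theta^2}{\xi^4}+\frac{(\xi^2-\lambda^2)^2}{8\xi^3}.
\]
\end{theorem}

The size of the fees matters when wealth is of the order of the horizon. In model (G), let $f:[0,\infty)\to[0,1]$ be the least concave nondecreasing function such that
\begin{equation}\label{f}
f(\kappa)=1,\qquad f(K/d)\ge\frac{1-e^{-2\xi d}}{2\xi d}\quad\text{for all }d>0 .
\end{equation}
We have $f(z)\le z/\min\{\kappa,2\xi K\}$, so $f$ is continuous and $f(0)=0$. If $\kappa\le2\xi K$, then $f(z)=\min\{z/\kappa,1\}$.

\begin{theorem}\label{rich}
In model (G) with $g=0$, suppose that $\inf_Tx_T>0$ and $x_T/T\to\bar x\in[0,\infty)$. Then
\[
\lim_{T\to\infty}-\frac1T\log v(T,x_T)=\min\big\{\Lambda_1(a),\ H_0+(H_1-H_0)f(\bar x)\big\}.
\]
\end{theorem}

Finally, let the investor consume at an observable rate $c\ge Z$. The habit satisfies $dZ_t=(\delta c_t-\alpha Z_t)dt$ with $Z_0=z_0\ge0$, and the wealth $X=Y-F-\int c\,dt$ must be nonnegative. For $\beta\in\mathbb R$, put
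\[
J(T):=\inf\E\int_0^Te^{-\beta t}(c_t-Z_t)^{-a}dt .
\]

\begin{theorem}\label{habit}
In models (G) and (M), let $\alpha>\delta\ge0$ be constants and let $x>z_0/(\alpha-\delta)$. Then
\[
\lim_{T\to\infty}\frac1T\log J(T)=\max\{0,-\beta-\Lambda\},
\]
and $J$ is bounded if $\beta+\Lambda>0$.
\end{theorem}

\begin{remark}
Negative values of $\beta$ arise from negative interest rates. A real rate $-g$, constant real fees and no time preference correspond to $\beta=-ag$ in units of the bond. If $\Lambda_0(a)<ag<\Lambda_1(a)$, concavity gives $\Lambda=\Lambda_0(a)$. Then $J$ grows exponentially for all positive fees, whereas the proof of Theorem \ref{habit} shows that it is bounded when information is free.
\end{remark}

\begin{remark}
The objective in \cite{YY} counts utility only after entry. For $p<0$, this assigns the supremum $0$ of the utility to the waiting period, so that entry at $T$ is optimal. For this reason we count utility on all of $[0,T]$.
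\end{remark}

\section{Interior Utility Maximization under Given Information}\label{s3}

No fees are deducted in this section. It is important that the constants below do not depend on the exponent $n$.

\begin{proposition}\label{est}
Fix $a>0$. The limits $\Lambda_0$ and $\Lambda_1$ exist and are nonnegative and bounded. There are constants $C\ge1$, $\underline c>0$ and $\F_i$-measurable variables $c_i>0$ such that the following hold for all $n\ge a$ and all integers $0\le i\le j\le T$.
\begin{itemize}
\item[(i)] Some $\FF^i$-portfolio on $[j,T]$ with $Y_j=1$ satisfies $\E[Y_T^{-n}|\F^i_j]\le Ce^{-\Lambda_0(n)(T-j)}$.
\item[(ii)] Some $\FF$-portfolio on $[j,T]$ with $Y_j=1$ satisfies $\E[Y_T^{-a}|\F_j]\le Ce^{-\Lambda_1(a)(T-j)}$. Moreover, $v_1(T)\ge C^{-1}e^{-\Lambda_1(a)T}$.
\item[(iii)] Every $\FF^i$-portfolio on $[i,T]$ with $Y_i=1$ satisfies $\E[Y_T^{-n}|\F_i]\ge c_ie^{-\Lambda_0(n)(T-i)}$.
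\item[(iv)] Suppose that the number of connections plus the time subscribed in $[0,T]$ is at most a constant $N$. Then every portfolio with $Y_0=1$ satisfies $\E[Y_T^{-n}]\ge C^{-N-1}e^{-\Lambda_0(n)T}$.
\item[(v)] There is a probability $\Q_i\sim\PP$ on $\F_i$ under which $R$ is an $\FF$-Brownian motion on $[0,i]$ and $\Q_i(c_i\ge\underline c)\ge3/4$. In model (M), $c_i=\underline c$.
\end{itemize}
\end{proposition}

The proof is given in Appendix \ref{appA} for model (G) and in Appendix \ref{appB} for model (M).

Let $n=\vartheta n'+(1-\vartheta)n''$ with $0<\vartheta<1$, and let $Y',Y''$ be the portfolios in (i) for $n',n''$. By H\"older's inequality, their average $Y$ satisfies
\[
\E[Y_T^{-n}]\le2^n\,\E[(Y'_T)^{-n'}]^\vartheta\,\E[(Y''_T)^{-n''}]^{1-\vartheta}.
\]
Hence $\Lambda_0$ is concave on $(0,\infty)$. Being nonnegative, it is also nondecreasing. We shall use the notation
\[
\Lambda_0[n,n'']:=\frac{\Lambda_0(n'')-\Lambda_0(n)}{n''-n},\qquad
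I(n,n''):=\Lambda_0(n)-n\Lambda_0[n,n'']=\frac{n''\Lambda_0(n)-n\Lambda_0(n'')}{n''-n}.
\]

\begin{remark}
Let $\mathcal L_T$ be the density of $R|_{[0,T]}$, given $\F_0$, with respect to Wiener measure $\mathbb W$. By \eqref{dual} below, the value under price observations is $(\E_{\mathbb W}\mathcal L_T^{1/(n+1)})^{n+1}$. Letting $n\to\infty$ in (i) and (iii) gives $-\E_{\mathbb W}\log\mathcal L_T=H_0T+O(1)$. Thus $H_0$ is the relative entropy rate of $\mathbb W$ with respect to the law of $R$.
\end{remark}

In model (G), we can evaluate every schedule. At time $u$ after a cancellation, the conditional variance $\Sigma(u)$ of $\theta$ solves
\begin{equation}\label{ric}
\Sigma'=s^2-2\lambda\Sigma-(\Sigma+\rho s)^2=\xi^2-(\Sigma+\rho s+\lambda)^2,\qquad\Sigma(0)=0 .
\end{equation}
As $|\lambda+\rho s|<\xi$, it increases to $\xi-\lambda-\rho s$ exponentially fast. For $n\in(0,\infty]$, with $q=1$ when $n=\infty$, define
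\[
\ell_n(u):=\frac{q\lambda^2\bar\theta^2}{2\xi_q^2}+\frac{q\,(s^2-2\lambda\Sigma(u))}{2\big(\xi_q+\lambda+q\rho s+q\Sigma(u)\big)} .
\]
The denominator is positive because $\xi_q^2-(\lambda+q\rho s)^2=qs^2(1-q\rho^2)>0$. The function $\ell_n$ decreases from the first expression in \eqref{rates} to the second. Uniformly in $n\ge a$, it converges exponentially fast and satisfies $|\ell_n-\ell_\infty|\le C/n$.

By \eqref{ric}, the function $\psi:=1/(\xi+\lambda+\rho s+\Sigma)$ solves $\psi'=1-2\xi\psi$. Since $\ell_\infty$ is affine in $\psi$, we obtain
\begin{equation}\label{fresh}
\ell_\infty(u)=H_0+(H_1-H_0)e^{-2\xi u}.
\end{equation}
Let $\Delta_t$ be the age of the investor's information. It equals $t-\tau_k$ on $(\tau_k,\sigma_{k+1})$ and $0$ while she is subscribed.

\begin{lemma}\label{gauss}
In model (G), there is a constant $C$ such that, for every schedule, every $T$ and every finite $n\ge a$, the quantity
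\[
\E\Big[Y_T^{-n}\exp\int_0^T\ell_n(\Delta_t)dt\Big]
\]
is at least $C^{-1}$ for all portfolios with $Y_0=1$, and at most $C$ for one of them.
\end{lemma}

The proof is in Appendix \ref{appA}. The Gaussian computation behind it is the one in \cite{Br,HL,So}. We need it for adaptive schedules and uniformly in the risk aversion.

\section{Exterior Subscription Problem}\label{s4}

\subsection{A rule that finances its own fees}

Put $\chi:=K+\kappa e^g$, so that a subscription on $[j,j+1]$ costs at most $\chi e^{gj}$. Put also $\Gamma_n:=\Lambda_0(n)-(n-a)g$.

\begin{lemma}\label{upper}
There is a constant $C'$, depending only on the market and on $a$, with the following property. If $n\ge a$, $0<y<x/2$, and $w_0,\dots,w_T>0$ have sum at most $1$, then
\begin{equation}\label{up}
v(T,x)\le(x-2y)^{-a}v_1(T)+C'\chi^{n-a}\sum_{j=0}^T(yw_j)^{-n}e^{-\Gamma_nj-\Lambda_1(a)(T-j)} .
\end{equation}
\end{lemma}

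\begin{proof}
For each $j$, open a fund with capital $yw_j$. Invest it in the $\FF^0$-portfolio of Proposition \ref{est}(i) with horizon $j$, and hold it in cash afterwards. Its value $U_j$ at time $j$ satisfies
\begin{equation}\label{fund}
\E[U_j^{-n}]\le C(yw_j)^{-n}e^{-\Lambda_0(n)j}.
\end{equation}
Call the date $j$ good if $U_j\ge\chi e^{gj}$, and bad otherwise. The investor subscribes on $[j,j+1]$ exactly when $j$ is good, and she pays from fund $j$. This defines a schedule whose fees are covered by the funds.

She also holds a second copy of each fund. If $j$ is good, copy $j$ is invested in the portfolio of Proposition \ref{est}(ii) from time $j$ until the next bad date. The capital $x-2y$ is invested in a nearly optimal portfolio for $v_1(T)$ until the first bad date. These accounts use full information only while she is subscribed, and $X_T$ is at least as large as each of them.

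We split $\E[X_T^{-a}]$ according to the last bad date in $\{0,\dots,T\}$. The event that there is none contributes at most the first term of \eqref{up}, up to an arbitrarily small error.

If the last bad date is $j<T$, then copy $j+1$ is worth at least $\chi e^{gj}$ at time $j+1$ and stays invested until $T$. Conditioning on $\F_{j+1}$ bounds the contribution by
\[
\PP(j\text{ is bad})\,(\chi e^{gj})^{-a}Ce^{-\Lambda_1(a)(T-j-1)}\le(\chi e^{gj})^{n-a}\,\E[U_j^{-n}]\,Ce^{-\Lambda_1(a)(T-j-1)}.
\]
If $T$ is bad, the contribution is at most $\E[U_T^{-a};U_T<\chi e^{gT}]\le(\chi e^{gT})^{n-a}\E[U_T^{-n}]$. Now \eqref{fund} gives \eqref{up}.
\end{proof}

\subsection{Bounds for arbitrary strategies}

For a finite measure $\PP'$, an event $A$, a random variable $\widehat Y>0$ and $0<n<n''$, H\"older's inequality gives
\begin{equation}\label{holder}
\PP'(A)^{1-n/n''}\ \E'[\widehat Y^{-n''}]^{n/n''}\ \ge\ \E'[\widehat Y^{-n}]-\E'[\widehat Y^{-n};A^c].
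\end{equation}
We apply this with $A$ the event that the investor stays poor. An auxiliary portfolio with exponent $n'<n$ makes the last term small. Another one, with exponent $n''$, controls the moment on the left. We begin with constant fees.

\begin{lemma}\label{low0}
Let $g=0$ and fix $x,K,\kappa$. There is a constant $C_1$ such that, if $a\le n'<n<n''$, $D\ge2$ and
\begin{equation}\label{cond}
(n-n')\log D\ge\big(\Lambda_0(n)-\Lambda_0(n')\big)T+C_1(n+D),
\end{equation}
then
\[
-\log v(T,x)\le I(n,n'')\,T+C_1(n+D)\frac{n''}{n''-n}.
\]
\end{lemma}

\begin{proof}
Take any strategy. Let $\zeta$ be the first time at which the continuous process $Y$ reaches $Dx$, and let $A:=\{\zeta>T\}$. On $A$ we have $X_T\le Dx$, so $\E[X_T^{-a}]\ge(Dx)^{-a}\PP(A)$.

Cancel any running subscription at $\zeta$ and make no further connections. Since $F\le Y$, the new schedule satisfies the hypothesis of Proposition \ref{est}(iv) with $N=Dx/\min\{K,\kappa\}$. Let $Y',Y''$ be the $\FF^0$-portfolios of Proposition \ref{est}(i) on $[0,T]$ for $n',n''$. Then
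\[
\widehat Y:=\tfrac13\big(Y_{T\wedge\zeta}/x+Y'_T+Y''_T\big)
\]
is the terminal value of a portfolio with unit capital for the new schedule. On $A^c$ we have $3\widehat Y\ge\max\{D,Y'_T\}$. Therefore
\begin{gather*}
\E[\widehat Y^{-n}]\ge C^{-N-1}e^{-\Lambda_0(n)T},\qquad
\E[\widehat Y^{-n};A^c]\le3^nD^{n'-n}Ce^{-\Lambda_0(n')T},\\
\E[\widehat Y^{-n''}]\le3^{n''}Ce^{-\Lambda_0(n'')T}.
\end{gather*}
If $C_1$ is large, \eqref{cond} makes the second bound at most half of the first. Then \eqref{holder} yields
\[
-\log\PP(A)\le I(n,n'')T+\frac{n''}{n''-n}\log\big(2\cdot3^nC^{N+2}\big).
\]
The claim follows after enlarging $C_1$.
\end{proof}

For growing fees, we show that an uninformed portfolio can stay below an exponential barrier at all times.

\begin{lemma}\label{barrier}
Let $a\le n'<n<n''$ and $b>\Lambda_0[n',n]$. There are $D>1$ and $c>0$ such that, for all integers $i\le T$ and every $\FF^i$-portfolio on $[i,T]$ with $Y_i=1$,
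\[
\PP\big(Y_t<De^{b(t-i)}\text{ for all }t\in[i,T]\,\big|\,\F_i\big)\ge c\,e^{-I(n,n'')(T-i)}\quad\text{on }\{c_i\ge\underline c\}.
\]
\end{lemma}

\begin{proof}
We measure time from $i$ and condition on $\F_i$ throughout. The constants $C_2,C_3,C_4$ may depend on $n',n,b$, but not on $D$, $i$, $T$ or $Y$. Let $A$ be the event in the statement, and stop $Y$ when it reaches the barrier.

For $1\le j\le T$, open a fund with capital $1/(j(j+1))$ in the portfolio of Proposition \ref{est}(i) with exponent $n'$ and horizon $j$. Let $U_j$ be its value at time $j$. Let $\eta$ be the first $j\in\{1,\dots,T\}$ such that $Y$ has reached the barrier by time $j$ or $U_j\ge De^{b(j-1)}$. On $A^c$ such a $j$ exists. For $j\ge2$, the event $\{\eta=j\}$ implies $U_{j-1}<De^{b(j-2)}$. Markov's inequality gives
\[
\PP(\eta=j)\le C_2D^{n'}j^{2n'}e^{(n'b-\Lambda_0(n'))j},
\]
and this also holds for $j=1$ if $C_2$ is large.

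At time $\eta$, one of the accounts holds at least $De^{b(\eta-1)}$. Move it into the portfolio of Proposition \ref{est}(i) on $[\eta,T]$ with exponent $n$. Let $\bar Y$ be the total of all these accounts, so that $\bar Y_0\le2$. Then
\begin{align*}
\E[\bar Y_T^{-n};A^c]&\le\sum_{j=1}^T\PP(\eta=j)\,D^{-n}e^{-nb(j-1)}\,Ce^{-\Lambda_0(n)(T-j)}\\
&\le C_3D^{n'-n}e^{-\Lambda_0(n)T}\sum_{j\ge1}j^{2n'}e^{-(n-n')(b-\Lambda_0[n',n])j}
= C_4D^{n'-n}e^{-\Lambda_0(n)T}.
\end{align*}
Let $Y''$ be the portfolio of Proposition \ref{est}(i) for $n''$, and put $\widehat Y:=(\bar Y_T+Y''_T)/3$. By Proposition \ref{est}(iii), $\E[\widehat Y^{-n}]\ge\underline c\,e^{-\Lambda_0(n)T}$. Choose $D$ such that $3^nC_4D^{n'-n}\le\underline c/2$, and apply \eqref{holder}.
\end{proof}

\begin{lemma}\label{luck}
For each integer $i$ there is $\varepsilon_i>0$ such that, for every strategy with $T\ge i$, the event $G_i:=\{Y_i\le2x,\ c_i\ge\underline c\}$ has probability at least $\varepsilon_i$.
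\end{lemma}

\begin{proof}
The process $Y$ is a nonnegative $\Q_i$-supermartingale. Hence $\Q_i(Y_i\le2x)\ge1/2$ and $\Q_i(G_i)\ge1/4$. The claim follows because $\Q_i\ll\PP$ and $\Q_i$ does not depend on the strategy.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
\textit{(i) The rate $\Lambda$ is attained.} Take $y=x/4$ and $w_j=1/((j+1)(j+2))$ in Lemma \ref{upper}. This gives
\[
\liminf_{T\to\infty}-\frac1T\log v(T,x)\ge\min\{\Lambda_1(a),\Gamma_n\}
\]
for every $n\ge a$. The supremum of the right side is $\Lambda$. Since $v(T,x)\ge x^{-a}v_1(T)$, it remains to show that the upper limit is at most $\Gamma$.

\textit{(ii) Constant fees.} Let $g=0$, so that $\Gamma=H_0$. Apply Lemma \ref{low0} with $D=\sqrt T$, $n'=a$, $n=T/\sqrt{\log T}$ and $n''=2n$. The left side of \eqref{cond} has order $T\sqrt{\log T}$ and the right side is $O(T)$, so \eqref{cond} holds for large $T$. As $I(n,n'')\le H_0$, we obtain $-\log v(T,x)\le H_0T+o(T)$.

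\textit{(iii) Growing fees.} Let $g>0$. Given a constant $D>1$, to be fixed below, choose $i$ such that
\begin{equation}\label{choosei}
\min\{K,\kappa\}\,e^{g(i-1)}>2xD .
\end{equation}
Take any strategy. On $G_i$ we have $F_i\le2x$. The investor has therefore neither connected during $[i-1,i]$ nor been subscribed throughout that interval, so she is not subscribed at time $i$. Let $\sigma$ be her next connection time. On $G_i$, the process
\[
\widetilde Y_t:=1+\frac{Y_{t\wedge\sigma}-Y_i}{2x},\qquad i\le t\le T,
\]
is an $\FF^i$-portfolio with $2x\widetilde Y_t\ge Y_{t\wedge\sigma}$. A connection at $\sigma\le T$ requires $Y_\sigma\ge Ke^{g\sigma}$. Hence, on $G_i$,
\begin{equation}\label{trap}
2x\widetilde Y_t<Ke^{gt}\text{ on }[i,T]\quad\Longrightarrow\quad\sigma>T\text{ and }X_T\le2x\widetilde Y_T .
\end{equation}

Let $n^*$ be the largest maximizer of $\Lambda_0(n)-ng$ on $[a,\infty)$. Let $b_-\le b_+$ be the right and left derivatives of $\Lambda_0$ at $n^*$. We have $b_-\le g$, and also $g\le b_+$ if $n^*>a$. Fix a small $\varepsilon>0$.

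Suppose first that $n^*=a$ or $b_-=g$. Then $\Gamma=\Lambda_0(n^*)-(n^*-a)b_-$. Put $b:=\min\{g,b_-+\varepsilon\}$ and $n':=n^*$. Since $n^*$ is the largest maximizer, $b>\Lambda_0[n^*,n]$ for all $n>n^*$. Choose $n''>n>n^*$ so close to $n^*$ that $I(n,n'')\le\Lambda_0(n^*)-n^*b_-+\varepsilon$. Take $D$ from Lemma \ref{barrier} and $i$ from \eqref{choosei}. Lemmas \ref{barrier} and \ref{luck} and \eqref{trap} give
\[
v(T,x)\ge\varepsilon_i\,c\,(2xD)^{-a}e^{-(ab+I(n,n''))(T-i)} .
\]
Here $ab+I(n,n'')\le\Gamma+(a+1)\varepsilon$, as required.

In the remaining case, $n^*>a$ and $b_-<g\le b_+$. Then $\Lambda_0$ is not differentiable, so we are in model (M) and $c_j=\underline c$ for all $j$. Choose $r\in(0,1)$ with $rb_-+(1-r)b_+=g-2\varepsilon$, and let $j:=\lfloor rT\rfloor$.

We apply Lemma \ref{barrier} twice. On $[i,j]$ we use $\widetilde Y$, the slope $b_-+\varepsilon$ and exponents just above $n^*$; this fixes $D$ and $i$. On $[j,T]$ we use $\widetilde Y/\widetilde Y_j$, the slope $b_++\varepsilon$ and exponents just below $n^*$. (If $\widetilde Y_j=0$, then $\widetilde Y$ stays at zero.) The exponents can be chosen so that $I\le\Lambda_0(n^*)-n^*b_\mp+\varepsilon$ in the two applications. The probability that $G_i$ occurs and both barriers are respected is then at least a constant times
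\[
\exp\big(-[\Lambda_0(n^*)-n^*g+(2n^*+1)\varepsilon]\,T\big).
\]
On this event, the premise of \eqref{trap} holds on $[i,j]$ by \eqref{choosei}. On $[j,T]$, the combined barrier divided by $e^{gt}$ is largest at $T$, where it is $O(e^{-\varepsilon T})$. So for large $T$ the premise holds throughout, and $X_T\le Ke^{gT}$. The upper limit is therefore at most $\Gamma+(2n^*+1)\varepsilon$.

\textit{(iv) Two-stage schedules.} Choose $i$ with $\kappa i>2x$. On $G_i$ the subscription has ended before $i$, so $Y$ is an $\FF^i$-portfolio on $[i,T]$. Proposition \ref{est}(iii) gives
\[
v_{\rm two}(T,x)\ge\varepsilon_i\,\underline c\,(2x)^{-a}e^{-\Lambda_0(a)(T-i)}.
\]
Taking $\tau_1=0$ and the portfolio of Proposition \ref{est}(i) gives a matching upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) Choose $n$ with $\Gamma_n>\Lambda_1(a)$. Then $n>a$, because $\Gamma_a=\Lambda_0(a)\le\Lambda_1(a)$. Use Lemma \ref{upper} with $y=\varepsilon x$ and $w_j=1/((j+1)(j+2))$. By Proposition \ref{est}(ii),
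\[
1\le\frac{x^av(T,x)}{v_1(T)}\le(1-2\varepsilon)^{-a}+CC'\Big(\frac\chi x\Big)^{n-a}\varepsilon^{-n}\sum_{j\ge0}w_j^{-n}e^{-(\Gamma_n-\Lambda_1(a))j}.
\]
The series converges. Let $\chi/x\to0$ and then $\varepsilon\to0$.

(ii) The derivative of $\Lambda_0$ in \eqref{rates} with respect to $q$ equals $V/2$ at $q=1$, and $H_0>0$ implies $V>0$. Hence
\[
\Lambda_0(n)=H_0-\frac V{2n}+O(n^{-2}).
\]
Put $\nu:=\sqrt{VT/\log T}$ and $r_T:=\sqrt{VT\log T}=VT/\nu=\nu\log T$.

For the upper bound, let $c:=(\Lambda_1(a)-H_0)/2$. Apply Lemma \ref{upper} with $n=\nu$, $y=x/4$ and $w_j=(1-e^{-c/\nu})e^{-c(T-j)/\nu}$. For large $T$ we have $w_j^{-\nu}\le(2\nu/c)^\nu e^{c(T-j)}$. Since $\Lambda_1(a)-\Lambda_0(\nu)\ge2c$, the second term of \eqref{up} is at most
\[
\exp\big(\nu\log\nu-\Lambda_0(\nu)T+O(\nu)\big)=\exp\big(-H_0T+(1+o(1))r_T\big).
\]
The first term is exponentially smaller.

For the lower bound, apply Lemma \ref{low0} with $D=\sqrt T$, $n'=(1+\varepsilon)\nu$, $n=(1+2\varepsilon)\nu$ and $n''=(1+3\varepsilon)\nu$. The two sides of \eqref{cond} are
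\[
\frac\varepsilon2\,r_T\qquad\text{and}\qquad\frac{\varepsilon\,r_T}{2(1+\varepsilon)(1+2\varepsilon)}+O(\sqrt T),
\]
so \eqref{cond} holds for large $T$. Moreover, $I(n,n'')=H_0-\frac V2\big(\frac1n+\frac1{n''}\big)+O(\nu^{-2})$. It follows that
\[
-\log v(T,x)\le H_0T-\frac{r_T}{1+3\varepsilon}+O(\sqrt T).
\]
Since $\varepsilon>0$ is arbitrary, the proof is complete.
\end{proof}

In view of \eqref{fresh}, Theorem \ref{rich} comes down to maximizing the time average of $e^{-2\xi\Delta_t}$ under a budget. The same average is known as freshness in the scheduling of web crawlers \cite{CG}.

\begin{proof}[Proof of Theorem \ref{rich}]
Write $H(z):=H_0+(H_1-H_0)f(z)$. On a subscription interval, fees accrue at rate $\kappa$ and $e^{-2\xi\Delta_t}=1$. On a gap of length $d$ that ends with a connection, the average fee is $K/d$ and the average of $e^{-2\xi\Delta_t}$ is $(1-e^{-2\xi d})/(2\xi d)$. A last, unfinished gap adds at most $1/(2\xi)$ to the integral of $e^{-2\xi\Delta_t}$. Hence \eqref{f}, \eqref{fresh} and Jensen's inequality give, on every path,
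\begin{equation}\label{path}
\int_0^T\ell_\infty(\Delta_t)dt\le T\,H(F_T/T)+\frac{H_1-H_0}{2\xi}.
\end{equation}

\textit{(i) No strategy does better.} Take any strategy and $0<\varepsilon<1/4$. Define the finite measure $d\PP':=\exp\big(\int_0^T\ell_\infty(\Delta_t)dt\big)d\PP$. Let $\zeta$ be the first time at which $Y$ reaches $(1+4\varepsilon)x_T$, and let $A:=\{\zeta>T\}$.

Put $n'=T^{1/2}$, $n=T^{3/4}$ and $n''=2n$. Let $Y',Y''$ be the portfolios of Lemma \ref{gauss} for the same schedule and the exponents $n',n''$, and set
\[
\widehat Y:=(1-2\varepsilon)Y_{T\wedge\zeta}/x_T+\varepsilon Y'_T+\varepsilon Y''_T,\qquad D:=(1-2\varepsilon)(1+4\varepsilon)>1 .
\]
Recall that $|\ell_k-\ell_\infty|\le C/k$ for $k\ge a$. Lemma \ref{gauss} therefore gives, with a constant $C_5$ that does not depend on the strategy,
\[
\E'[\widehat Y^{-n}]\ge e^{-C_5\sqrt T},\qquad
\E'[\widehat Y^{-n};A^c]\le D^{n'-n}\varepsilon^{-n'}e^{C_5\sqrt T},\qquad
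\E'[\widehat Y^{-n''}]\le\varepsilon^{-n''}e^{C_5\sqrt T}.
\]
For large $T$ the second bound is at most half of the first, and \eqref{holder} yields $\PP'(A)\ge e^{-O(T^{3/4})}$. On $A$, both $F_T$ and $X_T$ are at most $(1+4\varepsilon)x_T$. By \eqref{path},
\[
-\log v(T,x_T)\le T\,H\big((1+4\varepsilon)\bar x\big)+o(T).
\]
Let $\varepsilon\to0$, and recall that $v(T,x_T)\ge x_T^{-a}v_1(T)$.

\textit{(ii) The rate is attained.} If $\bar x=0$, this follows from Theorem \ref{main} and monotonicity in wealth. Let $\bar x>0$ and $\varepsilon>0$. By the definition and the continuity of $f$, some finite convex combination of the points $(\kappa,1)$ and $\big(K/d,(1-e^{-2\xi d})/(2\xi d)\big)$ has first coordinate below $\bar x$ and second coordinate above $f(\bar x)-\varepsilon$.

Divide a long period among subscription and gaps in approximately these proportions, and repeat it. This gives a deterministic schedule whose fees up to $T$ are at most $x_T-1$ for large $T$, and along which $\ell_\infty(\Delta_t)$ has average at least $H(\bar x)-\varepsilon H_1$. Set these fees aside in cash.

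With the remaining unit of wealth, follow the proof of Lemma \ref{upper} with $y=1/4$ and $w_j=1/((j+1)(j+2))$. Now invest the funds in the portfolios of Lemma \ref{gauss} for the deterministic schedule, and add the periods starting at good dates to that schedule. For a large fixed $n$, the bound \eqref{fund} holds with another constant and with $H(\bar x)-2\varepsilon H_1$ in place of $\Lambda_0(n)$. The resulting rate is at least $\min\{\Lambda_1(a),H(\bar x)-2\varepsilon H_1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{habit}]
Given a consumption strategy, keep the consumed amounts in cash. This produces a terminal wealth of at least $\int_{T-1}^Tc_tdt$. Since $Z\ge0$, Jensen's inequality gives $J(T)\ge e^{-\beta T-|\beta|}v(T,x)$. Also $J(T)\ge J(1)>0$. Together with Theorem \ref{main}, this proves the lower bound.

For the upper bound, we use the standard reduction for linear habits \cite{SS}. With $m_0:=1/(\alpha-\delta)$,
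\[
d(X-m_0Z)=dY-dF-(1+\delta m_0)(c-Z)dt .
\]
Apply the construction of Lemma \ref{upper} to the capital $x':=x-m_0z_0>0$, with $y=x'/4$ and $w_j=1/((j+1)(j+2))$. Choose $n$ such that $\Gamma_n>\Gamma-\varepsilon$. The good dates and the funds that pay the fees do not depend on the horizon. For each horizon $j$, the other accounts form a portfolio $Y^{(j)}$ for this schedule, with capital at most $x'-y$ and
\[
\E\big[(Y^{(j)}_j)^{-a}\big]\le C_\varepsilon e^{-(\Lambda-\varepsilon)j}.
\]
For each $j<T$, hold $w_jY^{(j)}$ until time $j$, and spend it by setting $(1+\delta m_0)(c_t-Z_t)=w_jY_j^{(j)}$ on $(j,j+1]$. Then $X\ge m_0Z\ge0$, and
\[
J(T)\le C'_\varepsilon\sum_{j<T}w_j^{-a}e^{-(\beta+\Lambda-\varepsilon)j}.
\]
Both claims follow.
\end{proof}

\appendix

\section{Estimates for the Ornstein--Uhlenbeck drift}\label{appA}

\begin{proof}[Proof of Lemma \ref{gauss} and of Proposition \ref{est} in model (G)]
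We use the Kalman--Bucy filter \cite[Theorem 10.3]{LS}, restarted at $\tau_k$ by the strong Markov property. Given $\F^{\tau_k}_t$ with $t\ge\tau_k$, the law of $\theta_t$ is normal with mean $\hat\theta_t$ and variance $\Sigma=\Sigma(t-\tau_k)$. Moreover, for an $\FF^{\tau_k}$-Brownian motion $\hat W$,
\[
dR=\hat\theta\,dt+d\hat W,\qquad d\hat\theta=-\lambda(\hat\theta-\bar\theta)dt+(\Sigma+\rho s)d\hat W .
\]
While the investor is subscribed, we put $\hat\theta=\theta$ and $\Sigma=0$.

For $t<T$, define
\[
\Phi(t):=\xi_q\coth\big(\xi_q(T-t)\big),\qquad
P(t):=\frac{\Phi(t)+\lambda}q+\rho s,\qquad
m(t):=-\frac{\lambda\bar\theta}{\xi_q}\tanh\frac{\xi_q(T-t)}2 .
\]
These functions satisfy $\Phi'=\Phi^2-\xi_q^2$ and $m'=\Phi m+\lambda\bar\theta$. Uniformly in $q\in[a/(1+a),1]$, both $\xi_q$ and $P/\Phi$ are bounded away from zero. Let
\[
h(t,\hat\theta,\Sigma):=\Big(1+\frac\Sigma P\Big)^{-1/2}\exp\Big(-\frac{(\hat\theta-m)^2}{2(P+\Sigma)}\Big),\qquad z:=\frac{\hat\theta-m}{P+\Sigma}.
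\]
Then $0<h\le1$, and $h$ extends smoothly to $t=T$ with the value $1$. A Gaussian integration shows that
\begin{equation}\label{avg}
h(t,\hat\theta,\Sigma)=\E\,h(t,\hat\theta+\sqrt\Sigma\,\mathcal N,0),\qquad\mathcal N\text{ standard normal}.
\end{equation}

Let $Y>0$ be a portfolio. Put $\varpi:=\pi/Y$ and $\varpi^*:=(\hat\theta-(\Sigma+\rho s)z)/(n+1)$. By It\^o's formula and \eqref{ric}, the drift of $Y^{-n}h(t,\hat\theta,\Sigma)$ on a gap, divided by that process, is
\begin{align*}
&\frac{n(n+1)}2(\varpi-\varpi^*)^2-\frac q2\big(\hat\theta-(\Sigma+\rho s)z\big)^2+zm'+\lambda(\hat\theta-\bar\theta)z+\frac{z^2}2(P'+s^2-2\lambda\Sigma)\\
&\qquad-\frac{s^2-2\lambda\Sigma}{2(P+\Sigma)}+\frac{P'\Sigma}{2P(P+\Sigma)} .
\end{align*}
The same formula holds with $\Sigma=0$ on a subscription interval. Substitute $\hat\theta=m+(P+\Sigma)z$. The coefficient of $z^2$ becomes $(\Phi'-\Phi^2+\xi_q^2)/(2q)=0$, and that of $z$ becomes $m'-\Phi m-\lambda\bar\theta=0$. The relative drift is therefore $\frac12n(n+1)(\varpi-\varpi^*)^2-L_t$, where
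\[
L_t:=\frac{qm^2}2+\frac{s^2-2\lambda\Sigma}{2(P+\Sigma)}-\frac{P'\Sigma}{2P(P+\Sigma)} .
\]
We have $P'/P^2\le C\cosh^{-2}(\xi_q(T-t))$, and $m$ and $1/P$ converge exponentially fast as $T-t\to\infty$. Hence
\begin{equation}\label{err}
|L_t-\ell_n(\Delta_t)|\le Ce^{-\xi_q(T-t)},
\end{equation}
uniformly in $n\ge a$ and in the schedule.

Let $M_t:=Y_t^{-n}h(t,\hat\theta_t,\Sigma(\Delta_t))\exp\int_0^tL_udu$. It is a local submartingale for $\FF^{\tau_k}$ on each gap, and for $\FF$ on each subscription interval. By \eqref{avg}, its jump at $\sigma_{k+1}$ has mean zero given $\F^{\tau_k}_{\sigma_{k+1}}$.

If we add $\varepsilon>0$ in cash to $Y$, then $M$ is bounded. Successive conditioning at the times $\sigma_k\wedge T$ and $\tau_k\wedge T$ and bounded convergence give $\E M_T\ge M_0$. We then let $\varepsilon\to0$. For $\varpi=\varpi^*$, the process $M$ is a positive local martingale on each piece, and Fatou's lemma gives $\E M_T\le M_0$. Since $h(0,\theta_0,0)$ is bounded away from zero, \eqref{err} proves Lemma \ref{gauss}.

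The same inequalities hold conditionally from any starting date. For a single gap that begins at $i$, they give (i) and (iii) of Proposition \ref{est} with $c_i=C^{-1}e^{-C\theta_i^2}$, because $\int_0^\infty(\ell_n(u)-\ell_n(\infty))du$ is bounded uniformly in $n\ge a$. For a permanent subscription they give (ii). This also proves \eqref{rates}. In (iv) there are at most $N+1$ gaps, so $\int_0^T\ell_n(\Delta_t)dt\le\Lambda_0(n)T+C(N+1)$, and Lemma \ref{gauss} applies.

For (v), write $B=\rho W+\sqrt{1-\rho^2}\,W^\perp$. Choose $\Q_i$ so that $R$ and $W^\perp-\rho(1-\rho^2)^{-1/2}\int\theta\,dt$ are independent Brownian motions. The Girsanov density is a martingale, because $\sup_t\E e^{\varepsilon\theta_t^2}<\infty$ for some $\varepsilon>0$ \cite[Section 6.2]{LS}. Under $\Q_i$, the process $B$ is still a Brownian motion, so $\theta_i$ has the same law as under $\PP$. These laws are tight, and we can choose $\underline c$ independently of $i$.
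\end{proof}

\section{Estimates for mixing drifts}\label{appB}

\begin{proof}[Proof of Proposition \ref{est} in model (M)]
All constants in this proof depend only on $C_0$ and $\Theta$. Put $r:=1/(n+1)$. Suppose that a return path has density $\mathcal L$ with respect to Wiener measure $\mathbb W$. The terminal value $Y$ of a portfolio with unit capital that uses only this path satisfies $\E_{\mathbb W}Y\le1$. By H\"older's inequality,
\begin{equation}\label{dual}
\inf_Y\E_{\mathbb W}[\mathcal LY^{-n}]=\big(\E_{\mathbb W}\mathcal L^r\big)^{1/r},
\end{equation}
where the infimum is attained by replicating a multiple of $\mathcal L^r$. For integers $k\ge1$, let $u(k)$ be this value on $[0,k-1]$ when the drift has law $\Pi$. By Jensen's inequality, $e^{-\Theta^2k/2}\le u(k)\le1$.

\textit{Parts (i) and (iii).} The case of an interval of length zero is trivial. Hold cash on $[j,j+1]$ and then use the optimizer for $u(k)$. This portfolio depends only on returns, and the mixing condition gives
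\begin{equation}\label{mup}
\E[Y_{j+k}^{-n}|\F_j]\le C_0u(k).
\end{equation}

Conversely, let $\omega_1,\omega_2$ be the return increments on $[j,j+1]$ and $[j+1,j+k]$. Given $\F_j$, their density is
\[
\mathcal L=\int\mathcal E_1(\theta,\omega_1)\,\mathcal E_2(\theta,\omega_2)\,\PP(d\theta|\F_j),
\]
where $\mathcal E_1,\mathcal E_2$ are the Girsanov densities on the two intervals. Write $\mathcal L=\mathcal L_2\int\mathcal E_1\,d\nu_{\omega_2}$, where $\mathcal L_2:=\int\mathcal E_2\,\PP(d\theta|\F_j)$ and $\nu_{\omega_2}$ is a probability that does not depend on $\omega_1$. We have $\E_{\mathbb W}\log\mathcal E_1\ge-\Theta^2/2$ for each $\theta$. Applying Jensen's inequality twice, we see that the mean of $(\int\mathcal E_1d\nu_{\omega_2})^r$ over $\omega_1$ is at least $e^{-r\Theta^2/2}$. Also, $\mathcal L_2$ is at least $C_0^{-1}$ times the density under $\Pi$. By \eqref{dual}, every $\FF^j$-portfolio with $Y_j=1$ satisfies
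\begin{equation}\label{mlow}
\E[Y_{j+k}^{-n}|\F_j]\ge C_0^{-1}e^{-\Theta^2/2}u(k).
\end{equation}

Compare \eqref{mup} on two consecutive intervals with \eqref{mlow} on their union, and vice versa. This gives $|\log u(k+k')-\log u(k)-\log u(k')|\le C$. Fekete's lemma, applied to $\log u+C$ and to $\log u-C$, yields a number $\Lambda_0(n)\in[0,\Theta^2/2]$ with $|\log u(k)+\Lambda_0(n)k|\le C$. This proves (i) and (iii), with a constant $c_i=\underline c$.

\textit{Part (ii).} Given the whole path of $\theta$, the process $W$ is still a Brownian motion. By It\^o's formula,
\begin{equation}\label{sub}
Y_t^{-n}\exp\Big(\frac q2\int_0^t\theta_u^2du\Big),\qquad q=\frac n{n+1},
\end{equation}
is a local submartingale for every positive $\FF$-portfolio. It is a local martingale when $\pi=\theta Y/(n+1)$. As in Appendix \ref{appA}, the full information value on $[j,j+k]$ is therefore $\E[\exp(-\frac q2\int_j^{j+k}\theta_u^2du)|\F_j]$. By the mixing condition, this lies within constant factors of a number $u_1(k)$ that does not depend on $j$. The tower property shows that $\log u_1$ is additive up to a constant, and we conclude as above.

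\textit{Part (iv).} By adding cash, we may assume that $Y$ is bounded away from zero. Let $D_t$ be the time subscribed in $[0,t]$, and put $M_t:=Y_t^{-n}\exp(\Lambda_0(n)t+\Theta^2D_t/2)$. By \eqref{sub}, $M$ is a submartingale on subscription intervals.

For a gap, write $\tau=\tau_k\wedge T$ and $\sigma=\sigma_{k+1}\wedge T$. Let $Y'$ follow $Y$ until $\sigma$, hold cash until $\lceil\sigma\rceil$, and then use the portfolio in \eqref{mup} up to $T$. On $\{\lceil\tau\rceil=j\}$, it is an $\FF^j$-portfolio on $[j,T]$. We apply \eqref{mlow} at $\lceil\tau\rceil$ and \eqref{sub} on $[\tau,\lceil\tau\rceil]$ for a lower bound, and \eqref{mup} at $\lceil\sigma\rceil$ for an upper bound. This gives
\[
C^{-1}Y_\tau^{-n}e^{-\Lambda_0(n)(T-\tau)}\le\E[(Y'_T)^{-n}|\F_\tau]\le C\,\E\big[Y_\sigma^{-n}e^{-\Lambda_0(n)(T-\sigma)}\big|\F_\tau\big].
\]
Hence $\E[M_\sigma|\F_\tau]\ge C^{-2}M_\tau$. There are at most $N+1$ gaps, so $\E M_T\ge C^{-2(N+1)}M_0$. Since $D_T\le N$, part (iv) follows with a larger $C$.

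\textit{Part (v).} Take $d\Q_i/d\PP=\exp\big(-\int_0^i\theta\,dW-\frac12\int_0^i\theta^2dt\big)$.
\end{proof}

\end{document}
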